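\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}
\newcommand\Jmin{J_{\min}}
\newcommand\Jmax{J_{\max}}
\newcommand\hmax{h_{\max}}
\newcommand\E{\mathrm{E}}
\newcommand\KL{\mathrm{KL}}
\newcommand\bs{\bar\sigma}
\newcommand\av[1]{\langle #1\rangle}
\DeclareMathOperator{\atanh}{atanh}

\title{Learning the Conditional Probabilities of Sparse Ising Models:\\ A Sharp Threshold at Correlation Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn the conditional probabilities $P(x_i|x_S)$ of an Ising model with $p$ nodes, maximum degree $d$ and edge coefficients bounded by $\Jmax$. The graph can be learned from $O(\log p)$ samples at every temperature. We show that the conditional probabilities instead have a sharp threshold. If $(d-1)\tanh\Jmax\le1$, an efficient algorithm learns all of them from $O(\log p)$ samples. If $(d-1)\tanh\Jmax>1$, every estimator needs $e^{\Omega(k)}$ samples for sets $S$ of size $k\le\log p$, even when the graph is known and $x_S$ is drawn from the model. For worst-case $x_S$, the sample complexity is then $kp$ up to logarithmic factors once $k\ge C\log p$, and is $\Theta(p^2)$ when $S$ is unrestricted. For ferromagnetic hidden Markov fields on any bounded degree graph, we show that the minimax error with $n$ samples is, up to constants, the magnetization in the external field $n^{-1/2}$. On the critical square lattice this gives the rate $n^{-1/30}$.
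\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov random field is usually learned so that it can be used for inference. With a model of a gene network, one predicts the state of a gene after measuring some of the others. With a model of a legislature, one predicts a member's vote after some of the votes are announced. In both cases the object of interest is a conditional probability $P(x_i|x_S)$. We call $x_S$ the \emph{evidence}.

The graph of a sparse model on $p$ nodes can be learned from very little data. Wu, Srikant and Ni \cite{WSN} recover it from $O(\log p)$ samples when the field is loosely connected. Their max-min test conditions only on sets of bounded size, and so do the concentration bounds behind it. Evidence on $k$ nodes has probability $e^{-\Theta(k)}$, so for large $k$ it never appears in a small sample. One hopes that the model fills this gap: its parameters are fitted from local statistics, and the conditional probabilities are computed from the parameters. Whether this works depends on how the estimation errors add up.

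\begin{example}\label{ex:star}
Consider a zero-field Ising model on a star with $R$ leaves and edge coefficients $s_a/R$, where the signs $s_a$ are unknown. Given the leaves, the center has mean $\tanh(\sum_as_ax_a/R)$. To predict this to a small constant accuracy for every $x$, one must know most of the signs. That takes order $R^2$ samples. \qed
\end{example}

The center of the star has large degree, and one might expect a degree bound to exclude such behavior. We show that it does so exactly when $\alpha=(d-1)\tanh\Jmax\le1$. Apart from the boundary point, this is the correlation decay condition used in \cite{WSN}. For a small constant accuracy and evidence on at most $k$ nodes, the sample complexity has the following order. The first row was known and is included for comparison.

\begin{center}
\begin{tabular}{l|c|c}
Task & $\alpha\le1$ & $\alpha>1$\\ \hline
Learning the graph & $\log p$ & $\log p$\\
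Typical or worst-case evidence, $k\le\log p$ & $\log p$ & between $e^{ck}$ and $e^{Ck}\log p$\\
Worst-case evidence, $k\ge C\log p$ & $\log p$ & $kp$, up to powers of $\log(ep/k)$\\
Typical evidence of any size & $\log p$ & $p$\\
Worst-case evidence of any size & $\log p$ & $p^2$
\end{tabular}
\end{center}

The lower bounds are information theoretic, and they hold when the graph is given to the learner. The second row says that, beyond the threshold, sparsity does not remove the curse of dimensionality: the growth in $k$ is exponential, as it is for a table of empirical frequencies.

The reason is that, when $\alpha>1$, a large $d$-regular graph can have two phases and so act as a single spin. A weak field spread over this graph changes the relative weight of the phases, but it is almost invisible within either phase. If one phase is rare in the samples and is selected by the evidence, the answer depends on a quantity that the samples do not reveal.

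For ferromagnetic models in which every node has a noisy sensor, we obtain a formula for each individual graph. The minimax error is the magnetization of the graph in the external field $n^{-1/2}$, up to constants. Critical exponents of the Ising model therefore appear as statistical rates.

\subsection{Relation to Prior Work}

Many early low complexity algorithms for structure learning assumed correlation decay \cite{BMS,Anima,WSN}, and Bento and Montanari \cite{BM} showed that several natural algorithms fail without it. Bresler \cite{Bresler} then learned bounded degree graphs efficiently from $O(\log p)$ samples at all temperatures; see also \cite{KM}. So the threshold is not a barrier to learning the graph. Our results show that it is the barrier to learning the conditional probabilities.

The closest work is that of Bresler and Karzand \cite{BK}, who measure a learned model by the accuracy of its predictions from a fixed number of observations. They and Boix-Adser\`a, Bresler and Koehler \cite{BBK} treat trees. We allow cycles and evidence of any size. Positive results under correlation decay appear in \cite{HG} for large girth and in \cite{MMS} for high temperature models with hidden nodes. The stability of inference in this regime is also well known \cite{IFW}. Our upper bound for $\alpha<1$ combines such ideas, and the upper bound $O(p)$ for typical evidence is the known rate for learning in total variation \cite{DMR}. Our main contributions are the lower bounds for every $\alpha>1$, the rate $kp$, and the magnetization formula.

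The same threshold is known to govern the \emph{computational} complexity of inference in a given model \cite{Weitz,Sly,SS}, and Risteski and Vuong \cite{RV} study a computational transition for learning to sample. We take from Sly \cite{Sly} the idea of using the phase of a random regular graph as a spin. Encoding logical constraints in a Markov random field is also standard \cite{BMV}. To get nearly tight statistical rates we need gadgets with linearly many attachment points and with small fluctuations inside a phase. We construct these directly.

The rest of the paper proceeds as follows. Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:main} defines the problem and states the threshold. Section~\ref{sec:alg} gives the algorithm and its concentration bounds. General Ising models are treated in Section~\ref{sec:general} and ferromagnetic ones in Section~\ref{sec:ferro}. The longer proofs are in the appendices.

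\section{Preliminaries}\label{sec:prelim}

\subsection{Ising Model}

An Ising model on a graph $G=(V,E)$ is a distribution on $\{-1,+1\}^V$ of the form
\[
P(x)=\frac1Z\exp\Big(\sum_{(u,v)\in E}J_{uv}x_ux_v+\sum_{u\in V}h_ux_u\Big).
\]
It is ferromagnetic if all $J_{uv}\ge0$. We write $N_u$ for the set of neighbors of $u$.

Fix $d\ge3$, $0<\Jmin<\Jmax$ and $\hmax>0$. Let $\mathcal I_p$ be the class of Ising models on $p$ nodes with maximum degree at most $d$, $\Jmin\le|J_{uv}|\le\Jmax$ on edges, and $|h_u|\le\hmax$. Positive constants $c,C$ depend only on these four parameters and may change from line to line. We write $x\wedge y$ for the minimum, and set
\[
t=\tanh\Jmax,\qquad \alpha=(d-1)t,\qquad f(x)=\atanh(t\tanh x).
\]
Summing out a leaf with field $x$ and edge coefficient $\Jmax$ adds $f(x)$ to the field of its neighbor. The function $f$ is odd, increasing and bounded. It is strictly concave on $[0,\infty)$, and $f'(0)=t$.

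By \cite[Theorem 4.1]{Bresler}, the graph of a model in $\mathcal I_p$ can be recovered with probability $1-\zeta$ from $n\ge C\log(p/\zeta)$ samples, in time $O(np^2)$.

\subsection{Correlation Inequalities and the Self-Avoiding-Walk Tree}

Let $\av\cdot_h$ denote expectation in a ferromagnetic model with field vector $h$. We use four inequalities.
\begin{enumerate}
\item FKG \cite{FV}: for any $h$, increasing functions are nonnegatively correlated.
\item Griffiths \cite{FV}: for $h\ge0$, each $\av{\prod_{u\in A}x_u}_h$ is nonnegative, and is nondecreasing in every edge coefficient and field.
\item GHS \cite{GHS}: for $h\ge0$, $\partial^2\av{x_i}_h/\partial h_u\partial h_v\le0$ for all $i,u,v$.
\item Ding, Song and Sun \cite[Theorem 1.1]{DSS}: for any $h$ and any $b\ge0$,
\begin{equation}\label{eq:dss}
\av{x_i}_{h+b}-\av{x_i}_{h-b}\le2\av{x_i}_b .
\end{equation}
\end{enumerate}
The \emph{magnetization} $m_i(b;G)$ is $\av{x_i}_b$ when all edge coefficients of $G$ equal $\Jmax$. A scalar $b$ stands for a uniform field.

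We also use Weitz's self-avoiding-walk (SAW) tree \cite{Weitz}, in the form of \cite[Proposition C.1]{WSN}. For any Ising model on $G$, $P(x_i|x_S)$ is a conditional probability of the root in an Ising model on a finite tree. The tree and the values fixed on it depend only on $G$, $i$ and $x_S$. Its maximum degree is at most that of $G$, and its fields and edge coefficients are copies of those of $G$.

\subsection{Minimax Lower Bounds}

We use the lemmas of Assouad and Fano \cite[Chapter 2]{Tsybakov} in the following form.

\begin{fact}\label{fact:test}
Let each distribution $P_s$ in a finite family have a target $g_s$ in a normed space. Every estimator $\hat g$ from $n$ samples satisfies $\max_s\E\|\hat g-g_s\|\ge w/8$ in each of the following cases.
\begin{enumerate}
\item The index set is $\{-1,+1\}^R$, and $\|g_s-g_{s'}\|\ge\sum_{a:s_a\ne s'_a}w_a$ for weights $w_a\ge0$ with sum $w$. Also $n\KL(P_s\|P_{s'})\le\frac12$ whenever $s,s'$ differ in one coordinate.
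\item There are $r\ge4$ indices, and all $s\ne s'$ satisfy $\|g_s-g_{s'}\|\ge w$ and $n\KL(P_s\|P_{s'})\le\frac14\log r$.
\end{enumerate}
\end{fact}

To bound divergences, note that if $P'\propto Pe^{\Delta}$, then
\begin{equation}\label{eq:kl}
\KL(P\|P')=\log\E_Pe^\Delta-\E_P\Delta\le\E_P(e^\Delta-1-\Delta)\le e^{\|\Delta\|_\infty}\E_P\Delta^2 .
\end{equation}

\section{Learning Conditional Probabilities}\label{sec:main}

For $i\notin S$, let $\pi_i(x_S)=P(X_i=+1|X_S=x_S)$. An estimator receives $n$ i.i.d.\ samples of the whole vector $X$ and returns numbers $\hat\pi_i(x_S)\in[0,1]$. These need not come from an Ising model or be efficiently computable.

\begin{definition}
The worst-case loss and the typical loss for evidence of size $k$ are
\[
L_k=\max_{i,\,|S|\le k}\ \max_{x_S}|\hat\pi_i(x_S)-\pi_i(x_S)|,\qquad
\bar L_k=\max_{i,\,|S|\le k}\ \sum_{x_S}P(x_S)\,|\hat\pi_i(x_S)-\pi_i(x_S)| .
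\]
Let $n_k$ be the least $n$ for which some estimator has $\E L_k\le\epsilon$ for all $P\in\mathcal I_p$. Define $\bar n_k$ in the same way from $\bar L_k$.
\end{definition}

Clearly $\bar n_k\le n_k$. The next three theorems hold for all $p\ge C$, $1\le k\le p-1$ and $0<\epsilon\le c$.

\begin{thm}\label{thm:decay}
If $\alpha<1$, then
\[
c\,\epsilon^{-2}\log p\le\bar n_k\le n_k\le C\epsilon^{-2}\log p .
\]
If $\alpha=1$, the same holds with the upper bound $C\epsilon^{-6}\log p$.
\end{thm}

\begin{thm}\label{thm:worst}
If $\alpha>1$, then
\[
\frac c{\epsilon^2}\Big(e^{ck}\log p\ \wedge\ \frac{kp}{\log^2(ep/k)}\Big)\le n_k\le\frac C{\epsilon^2}\Big(e^{Ck}\log p\ \wedge\ kp\log\frac{ep}k\Big).
\]
In particular, $n_{p-1}=\Theta(p^2/\epsilon^2)$. The lower bound holds on a known graph with all edge coefficients equal to $\Jmax$.
\end{thm}

\begin{thm}\label{thm:typical}
If $\alpha>1$, then
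\[
c\max\big\{e^{ck}\wedge p^c,\ k/\epsilon^2\big\}\le\bar n_k\le\frac C{\epsilon^2}\big(e^{Ck}\log p\ \wedge\ p\big).
\]
In particular, $\bar n_{p-1}=\Theta(p/\epsilon^2)$. The lower bound holds on a known graph.
\end{thm}

These theorems are proved in Section~\ref{sec:general} and Appendix~\ref{app:lower}. They leave open the dependence on $\epsilon$ at $\alpha=1$, the power of $\log(ep/k)$ in $n_k$, and the power of $p$ in $\bar n_k$ for $\log p\ll k\ll p$.

\section{The Algorithm and Concentration Results}\label{sec:alg}

Let $\delta=1/(1+e^{2(d\Jmax+\hmax)})$. Every conditional probability of a single spin lies in $[\delta,1-\delta]$. Let $\Lambda(y)=\frac12\log\frac{y'}{1-y'}$, where $y'$ is the point of $[\frac\delta2,1-\frac\delta2]$ nearest to $y$. For $z\in\{-1,+1\}^{N_u}$,
\[
\lambda_u(z):=\Lambda\big(P(X_u=+1|X_{N_u}=z)\big)=h_u+\sum_{v\in N_u}J_{uv}z_v .
\]
The algorithm reads the parameters off this identity.

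\begin{algorithm}[ht]
\caption{$CondProb$}
\begin{algorithmic}
\STATE Learn the graph with the algorithm of \cite{Bresler}.
\FOR{$u\in V$ and $z\in\{-1,+1\}^{N_u}$}
\STATE $\hat\lambda_u(z)=\Lambda(\text{frequency of }X_u=+1\text{ among samples with }X_{N_u}=z)$, or $0$ if there are none.
\ENDFOR
\STATE $\hat h_u=2^{-|N_u|}\sum_z\hat\lambda_u(z)$ for each node $u$.
\STATE $\hat J_{uv}=2^{-|N_u|}\sum_zz_v\hat\lambda_u(z)$ for each edge with $u<v$.
\STATE Return the conditional probabilities of the Ising model $\hat P$ with parameters $(\hat J,\hat h)$.
\end{algorithmic}
\end{algorithm}

Fitting $\hat P$ takes time $O(np^2)$. All our upper bounds use at least $C\epsilon^{-2}\log p$ samples, so the first step fails with probability at most $\epsilon/2$. Since the losses are at most $1$, it is enough to analyze the remaining steps with the true graph. We do so from now on. Define the local errors
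\[
b_u=|\hat h_u-h_u|+\sum_{v\in N_u}|\hat J_{uv}-J_{uv}| .
\]

\subsection{Concentration Results}

\begin{lem}\label{lem:conc}
For every $n\ge1$ and every value of $\alpha$, the following hold. They do not use $\Jmin$.
\begin{enumerate}
\item $\E b_u\le C/\sqrt n$ for each $u$, and $\E\max_ub_u\le C\sqrt{(\log p)/n}$.
\item For every nonempty family $\mathcal A$ of nonempty events,
\[
\E\Big[1\wedge\max_{A\in\mathcal A}\Big|\log\frac{\hat P(A)}{P(A)}\Big|\Big]\le C\sqrt{\frac{p\log(2|\mathcal A|)}n}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

The second part controls the relative error of an event, however rare the event is. The next lemma turns local errors into an error for conditional probabilities.

\begin{lem}\label{lem:stable}
Let $P$ be an Ising model on $G$ with $0\le J_{uv}\le\Jmax$ and any fields, and let $\hat P$ be any Ising model on $G$. Then $|\hat\pi_i(x_S)-\pi_i(x_S)|\le m_i(b;G)$ for all $i$ and $x_S$.
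\end{lem}
\begin{proof}
Write $\hat P\propto Pe^\Delta$ and $P_\pm\propto Pe^{\pm b\cdot x}$, and condition all these distributions on $x_S$. By the definition of $b$, the function $\Delta-b\cdot x$ is decreasing and $\Delta+b\cdot x$ is increasing. FKG for $P_+$ and $P_-$ gives $\E_{P_-}X_i\le\E_{\hat P}X_i\le\E_{P_+}X_i$. The same bounds hold for $\E_PX_i$. By \eqref{eq:dss} on $V\setminus S$ and the Griffiths inequality, this interval has length at most $2m_i(b;G)$. Probabilities differ by half as much as means.
\end{proof}

\section{Sample Complexity for General Ising Models}\label{sec:general}

\subsection{Bounded Degree Graph and Correlation Decay}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:decay}]
Let $b=\max_ub_u$. Both $\pi_i(x_S)$ and $\hat\pi_i(x_S)$ are computed on the same SAW tree. On a tree, we can change the signs of some spins so that the true edge coefficients become nonnegative. Lemma~\ref{lem:stable} then bounds the error by the magnetization of the root in the uniform field $b$.

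For $b>0$, let $x_b$ be the positive solution of $x=b+(d-1)f(x)$. Sum out the tree from the leaves. By induction, each node other than the root has field at most $x_b$ when it is removed. Hence
\[
L_k\le\tanh\big(b+df(x_b)\big)\le2x_b .
\]
If $\alpha<1$, then $f(x)\le tx$ gives $x_b\le b/(1-\alpha)$. If $\alpha=1$, then $x-(d-1)f(x)$ is increasing and equals $\frac13(1-t^2)x^3+O(x^5)$ near $0$, so $L_k\le Cb^{1/3}$. Lemma~\ref{lem:conc} and Jensen's inequality give $\E L_k\le C((\log p)/n)^{1/2}$ and $\E L_k\le C((\log p)/n)^{1/6}$ in the two cases.
\end{proof}

For fixed $\epsilon$, each conditional probability can also be evaluated in constant time. Cutting the true SAW tree at depth $r$ changes the fields at that depth by at most $d\Jmax$. By Lemma~\ref{lem:stable}, the effect on the root tends to $0$ as $r\to\infty$, because $(d-1)f(x)<x$ for $x>0$. The proof above applies equally to the truncated trees.

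\subsection{Bounded Degree Graph without Correlation Decay}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:worst} and \ref{thm:typical}]
Let $\mathcal A$ consist of the events that fix at most $k+1$ spins, so that $\log(2|\mathcal A|)\le Ck\log(ep/k)$. The odds of $X_i=+1$ given $x_S$ is the ratio of the probabilities of two events in $\mathcal A$. Lemma~\ref{lem:conc} therefore gives $\E L_k\le C\sqrt{kp\log(ep/k)/n}$.

For the typical loss,
\[
\bar L_k\le2\|\hat P-P\|_1=4\sum_xP(x)\Big(1-\frac{\hat P(x)}{P(x)}\Big)_+\le4\sum_xP(x)\Big(1\wedge\Big|\log\frac{\hat P(x)}{P(x)}\Big|\Big).
\]
Applying Lemma~\ref{lem:conc} to each event $\{x\}$ separately gives $\E\bar L_k\le C\sqrt{p/n}$.

For small $k$, use empirical conditional frequencies instead, as in \cite[Lemma 4.3]{WSN}. Since $P(x_S)\ge\delta^k$, their error is at most $2\delta^{-k}$ times the largest error in the empirical probability of an event in $\mathcal A$. Hoeffding's inequality gives $\E L_k\le C\delta^{-k}\sqrt{k(\log p)/n}$.
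\end{proof}

The lower bounds use three gadgets, which are built in Appendix~\ref{app:gadgets} for every $\alpha>1$.
\begin{enumerate}
\item A \emph{hub} has $O(R)$ nodes, one of which is correlated with each of $R$ attachment points. It replaces the center in Example~\ref{ex:star}.
\item A \emph{locked block} has about $N$ nodes and is held in its positive phase by fields on $O(\log N)$ of them. Observing $O(\log N)$ spins cancels these fields exactly. A total field $\tau$ spread over the block then has an effect of order $\tau$, although detecting it takes at least order $N/(\tau^2\log N)$ samples.
\item A \emph{simulator} is a graph whose phases follow a prescribed dense Ising model.
\end{enumerate}
Attaching $R$ locked blocks to a hub gives the bound $R^2N/\log N$. With $R\approx k/\log N$ and $N\approx p/R$, this is $kp$ up to logarithms. For typical evidence, the simulator stores a table with $e^{ck}$ entries, of which each sample reveals only one. The proofs are in Appendix~\ref{app:lower}.

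\section{Sample Complexity for Ferromagnetic Ising Models}\label{sec:ferro}

We now fix the graph. Let $G=(V,E)$ have maximum degree at most $d$, and let $G^+$ be obtained by attaching a leaf, called a sensor, to every node. This is the hidden Markov field used in image restoration. The training samples contain all the spins. For $i\in V$, define
\[
\mathcal R_n(G,i)=\inf_{\hat\pi}\ \sup_P\ \E\max_{S,\,x_S}|\hat\pi_i(x_S)-\pi_i(x_S)|,
\]
where $P$ ranges over the models on $G^+$ with $0\le J_{uv}\le\Jmax$ and $|h_u|\le\hmax$.

\begin{thm}\label{thm:mag}
For every such $G$, every $i\in V$ and every $n\ge1$,
\[
c\,m_i(n^{-1/2};G)\le\mathcal R_n(G,i)\le C\,m_i(n^{-1/2};G).
\]
The same holds if $S$ is required to consist of sensors.
\end{thm}
\begin{proof}
Let $\gamma=n^{-1/2}$. For the upper bound, run $CondProb$ on the known graph $G^+$, with $d+1$ in place of $d$. Write $m=m_i(\cdot\,;G^+)$. By the Griffiths and GHS inequalities,
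\[
m(b)\le m(\gamma+b)\le m(\gamma)+\sum_ub_u\,\partial_um(\gamma),\qquad \gamma\sum_u\partial_um(\gamma)\le m(\gamma).
\]
Lemmas~\ref{lem:conc} and \ref{lem:stable} now give $\mathcal R_n\le\E m(b)\le Cm(\gamma)$. Summing out the sensors and using concavity, $m(\gamma)=m_i(\gamma+f(\gamma);G)\le2m_i(\gamma;G)$.

For the lower bound, let $\eta=(\Jmax\wedge\frac14)\gamma$. For $s\in\{-1,+1\}^V$, let $P_s$ have zero fields and coefficient $\Jmax$ on $E$. The sensor at $v$ has coefficient $\eta$ if $s_v=+1$ and $0$ otherwise. By \eqref{eq:kl}, changing one coordinate of $s$ gives $n\KL\le\frac12$.

Let $F(T)=m_i(\eta1_T;G)$ for $T\subseteq V$. This function is increasing, and it is submodular by GHS. Order the nodes and set $w_v=F(\{u:u\le v\})-F(\{u:u<v\})$. Then $F(T)\ge\sum_{v\in T}w_v$, with equality for $T=V$.

Given $s,s'$, observe $+1$ at the sensors of $T=\{v:s_v>s'_v\}$. The conditional mean of $X_i$ is $F(T)$ under $P_s$ and $0$ under $P_{s'}$. The same holds with $s$ and $s'$ exchanged. So the two tables of conditional probabilities differ by at least $\frac14\sum_{v:s_v\ne s'_v}w_v$ in the maximum norm. Fact~\ref{fact:test} gives $\mathcal R_n\ge m_i(\eta;G)/32$, which is at least $c\,m_i(\gamma;G)$ by concavity.
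\end{proof}

\begin{corollary}
Let $G$ be a box in $\mathbb Z^D$ centered at $i$, with $D\ge2$, and let $J_c$ be the critical coupling of $\mathbb Z^D$. As the box grows, the lower and upper limits of $\mathcal R_n(G,i)$ are of order
\[
\begin{cases}
n^{-1/2}&\text{if }\Jmax<J_c,\\
n^{-1/30}&\text{if }\Jmax=J_c\text{ and }D=2,\\
n^{-1/6}&\text{if }\Jmax=J_c\text{ and }D\ge5,\\
1&\text{if }\Jmax>J_c.
\end{cases}
\]
\end{corollary}
\begin{proof}
For $0<h\le1$, $m_i(h;G)$ converges to the infinite-volume magnetization. This has order $h$ below $J_c$, by GHS and the finiteness of the susceptibility \cite{ABF}. At $J_c$ it has order $h^{1/15}$ for $D=2$ \cite{CGN} and order $h^{1/3}$ for $D\ge5$ \cite{AF}. Above $J_c$ it is at least the spontaneous magnetization.
\end{proof}

\appendix

\section{Concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Each pattern $z$ on $N_u$ has probability at least $\delta^d$. Let $\xi_u(z)=\hat\lambda_u(z)-\lambda_u(z)$ if $z$ occurs at least $n\delta^d/2$ times, and let $\xi_u(z)=0$ otherwise. The second case has probability at most $e^{-cn}$.

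Split $V$ into $d+1$ independent sets. Fix one of them, $I$, and condition on the coordinates outside $I$ in all samples. For $u\in I$ the pattern counts are now fixed. The frequencies that define the $\hat\lambda_u(z)$ are independent binomial proportions, as $u\in I$ and $z$ vary.

The function $\Lambda$ is Lipschitz, and $|\Lambda(y')-\Lambda(y)-\Lambda'(y)(y'-y)|\le C(y'-y)^2$ for $y\in[\delta,1-\delta]$ and $y'\in[0,1]$. So the conditional mean of $\xi_u(z)$ is $O(1/n)$. By the bounded differences inequality, conditionally,
\[
\E e^{\theta\xi_u(z)}\le e^{C(|\theta|+\theta^2)/n}\qquad\text{for all real }\theta.
\]
This gives $\E|\xi_u(z)|\le C/\sqrt n$ and $\E\max_{u,z}|\xi_u(z)|\le C\sqrt{(\log p)/n}$. Since $\hat\lambda-\lambda$ is bounded, patterns with low counts add at most $Ce^{-cn}$ and $C(1\wedge pe^{-cn})$ to the corresponding expectations for $\hat\lambda-\lambda$. Part 1 follows.

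For part 2 we may assume $n\ge p$. Except with probability $Cpe^{-cn}\le C\sqrt{p/n}$, we have $\hat P\propto Pe^\Delta$, where
\[
\Delta(x)=\sum_{u,z}2^{-|N_u|}x_u\Big(1+\sum_{v\in N_u,\,v>u}z_vx_v\Big)\xi_u(z).
\]
Each coefficient of $\xi_u(z)$ lies in $[-1,1]$. Use conditional independence within each set $I$, and H\"older's inequality across the $d+1$ sets. For each fixed $x$ and $|\theta|\ge1$, this gives $\E e^{\theta\Delta(x)}\le e^{C\theta^2p/n}$.

Let $U_A=\log\sum_xP(x|A)e^{\Delta(x)}$. For $|\theta|\ge1$ the map $y\mapsto y^\theta$ is convex, so $\E e^{\theta U_A}\le e^{C\theta^2p/n}$ as well. Add the whole space $\Omega$ to $\mathcal A$. For $\theta\ge1$,
\[
\E\max_{A}|U_A|\le\frac{\log(2|\mathcal A|)}\theta+\frac{C\theta p}n .
\]
Take $\theta=\sqrt{n\log(2|\mathcal A|)/p}$, or $1$ if this is smaller, and use $\log(\hat P(A)/P(A))=U_A-U_\Omega$.
\end{proof}

\section{Graphs with Two Phases}\label{app:gadgets}

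In this appendix $\alpha>1$ and $J=\Jmax$. Unless stated otherwise, edge coefficients equal $J$ and fields are zero. We write $\sigma$ for the spins and $\av\cdot$ for expectation.

\subsection{A Regular Graph}

On a $d$-regular graph with $N$ nodes, let $\bs$ be the average spin and let $\bar e$ be the average of $\sigma_u\sigma_v$ over the edges. The spins on a uniformly chosen oriented edge have the distribution $\Pi_{\bs,\bar e}$, where
\[
\Pi_{\mu,\nu}(a,b)=\tfrac14\big(1+\mu(a+b)+\nu ab\big).
\]

\begin{lem}\label{lem:regular}
There are constants $\mu_*>0$, $\nu_*$ and $\kappa>0$ with the following property. Let $\rho$ be the distance from $(|\bs|,\bar e)$ to $(\mu_*,\nu_*)$. For every large even $N$, some simple $d$-regular graph $F_N$ on $N$ nodes satisfies $\av{e^{\kappa N\rho^2}}\le N^C$.
\end{lem}
\begin{proof}
We combine the standard first moment calculation (see \cite{DM}) with a deterministic lower bound on $Z$. Let $H$ denote entropy, let $H_\mu$ be the entropy of a spin with mean $\mu$, and define
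\[
\Psi(\mu,\nu)=\tfrac d2\big(H(\Pi_{\mu,\nu})+J\nu\big)-(d-1)H_\mu
\]
on the closed triangle where $\Pi_{\mu,\nu}\ge0$.

For $|\mu|<1$, define $x$ by $\mu=\tanh(x+f(x))$. The distribution $\Pi^x(a,b)=e^{Jab+x(a+b)}/Z_x$ has marginals with mean $\mu$, so it equals $\Pi_{\mu,\nu(\mu)}$ for a smooth even function $\nu(\mu)$. Moreover,
\[
H(\Pi_{\mu,\nu})+J\nu=\log Z_x-2x\mu-\KL(\Pi_{\mu,\nu}\|\Pi^x).
\]
Let $\psi(\mu)=\Psi(\mu,\nu(\mu))$. Pinsker's inequality gives $\Psi(\mu,\nu)\le\psi(\mu)-c(\nu-\nu(\mu))^2$, and
\[
\psi'(\mu)=-dx+(d-1)\atanh\mu=(d-1)f(x)-x .
\]
Since $\alpha>1$, the right side has a unique positive zero, at which its derivative is negative. Hence $\psi$ is maximized at exactly two points $\pm\mu_*$, and $\psi''(\mu_*)<0$. Put $\nu_*=\nu(\mu_*)$ and $\Psi_*=\psi(\mu_*)$. By these local bounds and compactness, $\Psi\le\Psi_*-\kappa\rho^2$ on the triangle for some $\kappa>0$.

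Draw a $d$-regular multigraph by ordering the $dN$ half-edges uniformly and pairing consecutive ones. At most $e^{NH_\mu}$ configurations have $\bs=\mu$. For each of them, the sequence of spins on the half-edges is uniform on a set of size at least $e^{dNH_\mu}/(dN+1)$. At most $(dN+1)e^{dNH(\Pi_{\mu,\nu})/2}$ of these sequences have $\bar e=\nu$. Here we count by the type of the ordered pairs, and use that symmetrizing a type increases its entropy. Summing over the $O(N^2)$ values of $(\mu,\nu)$,
\[
\E\sum_\sigma\exp\Big(J\sum_{(u,v)}\sigma_u\sigma_v+\kappa N\rho^2\Big)\le N^Ce^{N\Psi_*}.
\]
The multigraph is simple with probability at least $c$ \cite{Bollobas}. So some simple graph satisfies this bound without the expectation, with a larger $C$.

Ruozzi \cite{Ruozzi} proved that the partition function of a ferromagnetic model is at least its Bethe approximation. In our setting this says that, for all consistent edge and node marginals $\Pi_{uv},\Pi_v$,
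\[
\log Z\ge\sum_{(u,v)}\big(H(\Pi_{uv})+J\,\E_{\Pi_{uv}}\sigma_u\sigma_v\big)-(d-1)\sum_vH(\Pi_v).
\]
Taking $\Pi_{uv}=\Pi_{\mu_*,\nu_*}$ gives $Z\ge e^{N\Psi_*}$. Dividing by $Z$ completes the proof.
\end{proof}

\subsection{Hubs and Locked Blocks}

To \emph{subdivide} an edge $(u,v)$ of $F_N$ is to replace it by a path $u,w,v$. The midpoint $w$ has degree $2$, so one more edge can be attached to it. Fix an integer $r_0\ge1$ with $h_0:=\atanh(t^{r_0})\le\hmax$. If $w$ has field $h\in\{0,h_0\}$, subdividing and summing out $w$ multiplies the weight of $\sigma$ by
\[
W_h(\sigma_u,\sigma_v)=2\cosh\big(J(\sigma_u+\sigma_v)+h\big)e^{-J\sigma_u\sigma_v}\in[c,C].
\]
We always compute $\bs$, $\bar e$ and $\rho$ from the original nodes and edges. After $j$ subdivisions, Lemma~\ref{lem:regular} and Jensen's inequality give
\begin{equation}\label{eq:sub}
\av{e^{\kappa N\rho^2}}\le N^Ce^{Cj},\qquad\av{\rho^2}\le C(j+\log N)/N .
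\end{equation}

\begin{lem}\label{lem:port}
There are $c_0,\delta_0>0$ such that the following holds for large even $N$. Suppose at most $\delta_0N$ edges of $F_N$ have been subdivided. Subdivide one more, chosen uniformly from the remaining edges, and call its midpoint $w$. Then the average of $\av{\sigma_w\bs}$ over this choice is at least $c_0$.
\end{lem}
\begin{proof}
For small $\delta_0$, \eqref{eq:sub} gives $\av{\bs^2}\ge\mu_*^2/2$ before the last subdivision. The numbers $\av{(\sigma_u+\sigma_v)\bs}$ lie in $[0,2]$, and their average over all original edges is $2\av{\bs^2}$. So their average over the remaining edges is at least $\mu_*^2-2\delta_0\ge\mu_*^2/2$.

Subdividing $(u,v)$ replaces $\tanh J_{uv}=t$ by $t^2$ in the marginal on the other spins. A pair correlation of those spins changes from $(a_1+ta_2)/(1+ta_3)$ to $(a_1+t^2a_2)/(1+t^2a_3)$. Here $a_1,a_2,a_3$ are spin correlations in the model without the edge, so they are nonnegative. Thus each pair correlation keeps at least a fraction $t$ of its value. Finally, $\sigma_w$ has conditional mean $\frac12\tanh(2J)(\sigma_u+\sigma_v)$.
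\end{proof}

\begin{lem}[Hub]\label{lem:hub}
For every $R\ge1$ there is a graph with at most $CR$ nodes and maximum degree $d$ that contains a node $i$ and distinct nodes $w_1,\dots,w_R$ of degree $2$ with $\av{\sigma_i\sigma_{w_a}}\ge c_0/2$.
\end{lem}
\begin{proof}
Subdivide $j=\lfloor\delta_0N\rfloor$ uniformly chosen edges of $F_N$. Any one of them can be regarded as the last, so Lemma~\ref{lem:port} shows that $\sum_w\av{\sigma_w\bs}$ has mean at least $c_0j$. Hence $\sum_w\av{\sigma_i\sigma_w}\ge c_0j$ for some choice of edges and some original node $i$. Each term is at most $1$, so at least $c_0j/2$ terms are at least $c_0/2$. Take $N$ to be a large even multiple of $R$.
\end{proof}

\begin{lem}[Locked block]\label{lem:block}
There is a constant $C_0\ge1$ such that, for every large even $N$, one can subdivide $\ell+1$ edges of $F_N$, where $\ell=\lceil C_0\log N\rceil$, as follows. Call $\ell$ of the midpoints locks and the last one the gate $g$.
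\begin{enumerate}
\item With zero fields, $\av{\sigma_g\bs}\ge c_0$.
\item With field $h_0$ at each lock, $\av{(\bs-\mu_*)^2}\le C(\log N)/N$.
\end{enumerate}
\end{lem}
\begin{proof}
The average of $W_{h_0}$ over the edges is an affine function of $(\bs,\bar e)$. Its coefficient of $\bs$ is $\frac12(W_{h_0}(+,+)-W_{h_0}(-,-))>0$. So there are constants $0<\rho_0<\mu_*$ and $0<A_-<A_+$ with the following property. Let $\Omega_\pm=\{\pm\bs>0,\ \rho\le\rho_0\}$. Then the average is at least $A_+$ on $\Omega_+$ and at most $A_-$ on $\Omega_-$, even if $o(N)$ edges are left out.

We add the locks one at a time. Let $Z_\pm$ be the current total weight of $\Omega_\pm$. Initially $Z_+=Z_->0$. Averaged over the choice of the next edge, the new weights are at least $A_+Z_+$ and at most $A_-Z_-$. So some choice multiplies $Z_-/Z_+$ by at most $A_-/A_+$. For a suitable $C_0$, the probability of $\Omega_-$ after $\ell$ steps is at most $1/N$. By \eqref{eq:sub},
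\[
\av{(\bs-\mu_*)^2}\le\av{\rho^2}+4\Pr(\bs\le0)\le\av{\rho^2}+\frac4N+\frac{4\av{\rho^2}}{\rho_0^2}\le\frac{C\log N}N .
\]
Now choose the gate by Lemma~\ref{lem:port}, applied with zero fields. This gives part 1. It changes the distribution of the original spins in the locked model by a bounded factor, so part 2 remains true.
\end{proof}

\subsection{Simulating a Dense Model}

\begin{lem}[Simulator]\label{lem:sim}
Let $q$ be large, and let $\mathcal H(y)=\sum_{a<b}K_{ab}y_ay_b+\sum_aK_ay_a$ on $\{-1,+1\}^q$. Suppose the absolute values of the coefficients sum to at most $q^5$, and $|K_{ab}|\ge1$ whenever $K_{ab}\ne0$. Then there is a model with at most $q^C$ nodes, obeying the bounds that define $\mathcal I_p$, with the following properties. It has $q$ disjoint groups of nodes. Group $a$ has average spin $\bs_a$, a sign $Y_a$ determined by its spins, and a distinguished node $v_a$.
\begin{enumerate}
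\item The joint law of $(Y_a,\sigma_{v_a})_{a\le q}$ is within total variation $C/q^2$ of the following law: $Y$ has weight $e^{\mathcal H(Y)}$, and $\sigma_{v_a}=Y_aZ_a$. The signs $Z_a$ are independent of each other and of $Y$, and have means $\beta_a\ge\mu_*/2$.
\item With probability at least $1-C/q^2$, $|\bs_a-\mu_*Y_a|\le q^{-7}$ for all $a$.
\item The coefficient $K_a$ enters only through a term $K_a\bs_a/\mu_*$ in the exponent. In particular, the graph, the nodes $v_a$ and the numbers $\beta_a$ do not depend on it.
\end{enumerate}
\end{lem}
\begin{proof}
Let $L=q^{20}$ and $N=2q^{50}$. The groups are $q$ copies of $F_N$. Let $Y_a$ be the sign of $\bs_a$, or the spin of a fixed node of the copy if $\bs_a=0$. In each copy we will subdivide $j=(q-1)L$ edges. We reserve $L$ midpoints for each other copy, and pair the midpoints accordingly.

\emph{Choosing the edges.} Consider a joint distribution on the original spins $\sigma$, a list of $j$ edges in each copy with repetitions allowed, and a spin $\sigma_w$ for each listed edge $(u,v)$. Its weight is the Ising weight of $\sigma$ on the $q$ copies, times
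\[
\prod_{\text{listed }(u,v)}\exp\big(J\sigma_w(\sigma_u+\sigma_v)-J\sigma_u\sigma_v\big).
\]
Given lists without repetitions, this is the zero-field model on the subdivided graphs. Given $\sigma$, the pairs consisting of a listed edge and its spin are independent. Each listed edge takes any given value with probability at most $C/N$. A midpoint spin in copy $a$ has conditional mean $\theta(\bs_a,\bar e_a)$, where
\[
\theta(\mu,\nu)=\frac{2\mu\sinh2J}{(1+\nu)\cosh2J+(1-\nu)e^{2J}} .
\]
This function is Lipschitz and odd in $\mu$. Let $\theta_*=\theta(\mu_*,\nu_*)>0$.

Call a configuration good if $\rho\le q^{-7}$ in every copy and, for all $a<b$, the average product of the $L$ paired midpoint spins is within $Cq^{-7}$ of $\theta_*^2Y_aY_b$. The bound \eqref{eq:sub} holds for the marginal of $\sigma$ in each copy. Together with Hoeffding's inequality, it shows that a configuration is good except with probability $e^{-cq^6}$. A repetition has probability at most $Cqj^2/N\le\frac12$. Hence, for some lists without repetitions, the zero-field model $P_0$ on the subdivided copies is good except with probability $2e^{-cq^6}$.

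Under $P_0$ the copies are independent and each is symmetric under a global flip. So $Y$ is uniform, and it is independent of the configurations obtained by multiplying each copy by its $Y_a$. Since $\E_{P_0}|\bs_a|\ge\mu_*/2$, some node $v_a$ has $\beta_a:=\E_{P_0}[Y_a\sigma_{v_a}]\ge\mu_*/2$.

\emph{Connecting the copies.} For $K_{ab}\ne0$, join each of the $L$ pairs by a new path with effective coefficient $K_{ab}/(\theta_*^2L)$. This is possible because the intervals $[\tanh^r\Jmin,\tanh^r\Jmax]$ cover all small positive numbers, and one edge of the path can be negative. The paths have length $O(\log q)$. Give each original node of copy $a$ the field $K_a/(\mu_*N)$.

After the paths are summed out, the model is proportional to $P_0e^\Delta$. We have $|\Delta|\le Cq^5$ always, and $|\Delta-\mathcal H(Y)|\le C/q^2$ on good configurations. Under both this model and the one proportional to $P_0e^{\mathcal H(Y)}$, the other configurations have probability at most $2e^{Cq^5-cq^6}$. So the two are within total variation $C/q^2$. All three properties follow.
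\end{proof}

\section{Lower Bounds}\label{app:lower}

Models with fewer than $p$ nodes are padded with isolated nodes.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:decay}}

Take the empty graph, and let $P_s$ have field $C\epsilon$ at node $s$ and zero field elsewhere. The vectors of marginals $(P_s(X_i=+1))_i$ are more than $8\epsilon$ apart in the maximum norm, and the divergences are $O(\epsilon^2)$. Part 2 of Fact~\ref{fact:test} gives
\begin{equation}\label{eq:base}
n_k\ge\bar n_k\ge c\,\epsilon^{-2}\log p
\end{equation}
for every $\alpha$. This also gives the exponential terms in the other two lower bounds when $k$ is bounded. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:worst}}

\emph{The models.} Take a hub with nodes $i,w_1,\dots,w_R$, and $R$ copies of the block in Lemma~\ref{lem:block}. For each $a$, add a node $z_a$ adjacent to $w_a$, to the gate $g_a$ of block $a$, and to a new leaf $y_a$. Attach a path with $r_0$ edges to every lock. The graph has maximum degree $d$ and at most $C_1RN$ nodes, for a constant $C_1\ge1$. All edge coefficients equal $\Jmax$.

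Let $\tau\le1\wedge\hmax$ and $s\in\{-1,+1\}^R$. In $P_s$, every lock has field $h_0$, and each of the $N$ original nodes of block $a$ has field $s_a\tau/(RN)$. All other fields vanish.

\emph{The samples reveal little.} Summing out the attached paths has no effect. Block $a$ meets the rest of the graph in one edge, and the fields on its original nodes total at most $1$ in absolute value. So its distribution is within a bounded factor of the locked model in Lemma~\ref{lem:block}. Changing $s_a$ multiplies the weights by a constant times $e^\Delta$, where $\Delta=\mp2(\tau/R)(\bs_a-\mu_*)$. By \eqref{eq:kl}, for such a pair $s,s'$,
\begin{equation}\label{eq:hidden}
\KL(P_s\|P_{s'})\le\frac{C\tau^2\log N}{R^2N}.
\end{equation}

\emph{The conditional probabilities differ.} Given any $s,s'$, let $T=\{a:s_a>s'_a\}$. By exchanging $s$ and $s'$ if needed, we may assume that $T$ contains at least half of the coordinates where they differ. Use the following evidence, which involves at most $R\ell$ nodes.
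\begin{itemize}
\item For $a\in T$, observe $-1$ at the far end of each path attached to block $a$. This adds $-h_0$ to each lock and cancels its field.
\item For $a\notin T$, observe $+1$ at $g_a$ and $-1$ at $y_a$. This separates block $a$ from $i$ and leaves zero field at $z_a$.
\end{itemize}
What remains connected to $i$ is a zero-field ferromagnetic model, reweighted by $e^{U}$ under $P_s$ and by $e^{-U}$ under $P_{s'}$, where $U=(\tau/R)\sum_{a\in T}\bs_a$. The two conditional means of $X_i$ are opposite. Expanding the exponential and using the Griffiths inequality, the first is
\[
\frac{\av{\sigma_ie^U}}{\av{e^U}}\ge e^{-1}\av{\sigma_iU}=\frac\tau{eR}\sum_{a\in T}\av{\sigma_i\sigma_{w_a}}\,t^2\,\av{\sigma_{g_a}\bs_a}\ge\frac{c\tau|T|}R .
\]
The equality holds because $(w_a,z_a)$ and $(z_a,g_a)$ are bridges in a zero-field model.

Take $\tau=C\epsilon$ with $C$ large. Part 1 of Fact~\ref{fact:test} and \eqref{eq:hidden} give
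\begin{equation}\label{eq:RN}
n_k\ge\frac{cR^2N}{\epsilon^2\log N}\qquad\text{whenever }R\ell\le k\text{ and }C_1RN\le p .
\end{equation}

\emph{Choosing $R$ and $N$.} Let $C_2$ be a large constant and $\omega=\log(ep/k)$. Note that $\ell\le2C_0\log N$.

Suppose $k>2C_2\log p$. Take $R=\lfloor k/(C_2\omega)\rfloor\ge1$, and let $N$ be the largest even integer at most $p/(C_1R)$. Then $N\ge C_2/C_1-2$ is large, and $\log N\le(2+\log(2C_2))\omega$. So $R\ell\le k$ when $C_2$ is large enough. Now \eqref{eq:RN} gives $n_k\ge ckp/(\epsilon^2\omega^2)$.

Suppose $k\le2C_2\log p$. By \eqref{eq:base} we may assume that $k$ is large. Take $R=1$, and let $N$ be the largest even integer at most $e^{k/(4C_2)}\le\sqrt p$. Then $\ell\le k$. Use $\lfloor\sqrt p/C_1\rfloor$ disjoint copies of the graph, with sign $+1$ in one unknown copy and $-1$ in the others. Any two of these models have conditional probabilities at distance at least $c\tau$, and divergence at most twice the bound in \eqref{eq:hidden}. Part 2 of Fact~\ref{fact:test} gives
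\[
n_k\ge\frac{cN\log p}{\epsilon^2\log N}\ge\frac{c\,e^{ck}\log p}{\epsilon^2}.
\]
This completes the proof. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:typical}}

Both constructions use one fixed node $i$ and one fixed set $S$. The typical loss depends on the distribution of $X_S$, so we first compare it with a fixed norm. Let $\hat g=2\hat\pi_i-1$. Suppose a distribution $Q$ and functions $g_s$ satisfy
\begin{equation}\label{eq:approx}
\sum_{x_i,x_S}\Big|P_s(x_i,x_S)-\tfrac12Q(x_S)\big(1+x_ig_s(x_S)\big)\Big|\le\zeta .
\end{equation}
Then, under $P_s$,
\begin{equation}\label{eq:norm}
2\bar L_k\ge\sum_{x_S}\Big|\sum_{x_i}\big(\hat g(x_S)-x_i\big)P_s(x_i,x_S)\Big|\ge\|\hat g-g_s\|_{L^1(Q)}-2\zeta .
\end{equation}

\emph{The bound $ck/\epsilon^2$.} Take a hub with $R=k\wedge\lfloor cp\rfloor$. Join each $w_a$ to a new node $z_a$, and join $z_a$ to a new node $y_a$ by two paths of length two. Let $J_0=(\Jmin+\Jmax)/2$ and let $\eta>0$ be small. The two edges at $y_a$ have coefficients $J_0+s_a\eta$ and $-(J_0-s_a\eta)$. All other coefficients equal $\Jmax$, and there are no fields. Let $S=\{y_1,\dots,y_R\}$.

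Given the hub, the spins in $S$ are independent with means $s_a\gamma\sigma_{w_a}$. Here
\[
\gamma=t\tanh\big(f(J_0+\eta)-f(J_0-\eta)\big),
\]
which is of order $\eta$. Choose $\eta$ so that $\gamma=\tau/\sqrt R$, with $\tau$ small. The density of $(X_i,X_S)$ with respect to the uniform distribution is
\[
\Big\langle(1+x_i\sigma_i)\prod_a(1+s_a\gamma\,x_{y_a}\sigma_{w_a})\Big\rangle .
\]
The terms of degree at most one in $x_S$ sum to $1+x_ig_s(x_S)$, where $g_s(x_S)=\gamma\sum_as_a\av{\sigma_i\sigma_{w_a}}x_{y_a}$. Odd spin correlations vanish, so by Parseval's identity the other terms have squared $L^2$ norm at most $\sum_{j\ge2}\binom Rj\gamma^{2j}\le\tau^4$. Thus \eqref{eq:approx} holds with $Q$ uniform and $\zeta=\tau^2$.

If $s,s'$ differ in $j$ coordinates, Khintchine's inequality gives $\|g_s-g_{s'}\|_{L^1(Q)}\ge c\gamma\sqrt j\ge c\tau j/R$. For $j=1$, \eqref{eq:kl} bounds the divergence by $C\eta^2\le C\tau^2/R$. By Fact~\ref{fact:test} and \eqref{eq:norm}, some model has $\E\bar L_k\ge c\tau-\tau^2$ whenever $n\le cR/\tau^2$. Taking $\tau=C\epsilon$ gives $\bar n_k\ge ck/\epsilon^2$.

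\medskip
\emph{The bound $c(e^{ck}\wedge p^c)$.} By \eqref{eq:base} and monotonicity in $k$, we may assume that $k$ is large and at most $c\log p$. Let $R=\lfloor e^{\mu_*^2k/64}\rfloor$. A greedy choice gives words $\mathbf c_1,\dots,\mathbf c_R\in\{-1,+1\}^k$ at pairwise Hamming distance at least $k/4$, since a ball of that radius has measure at most $e^{-k/8}$.

Introduce $q=2R+k+1$ variables with values in $\{0,1\}$, namely $B_a^+,B_a^-$ for $a\le R$ and $O_0,\dots,O_k$. Define
\[
\Phi=\Big(1-\sum_a(B_a^++B_a^-)\Big)^2+\Big(O_0-\sum_aB_a^+\Big)^2+\sum_{j=1}^k\Big(O_j-\sum_{a:\,\mathbf c_a(j)=+1}(B_a^++B_a^-)\Big)^2,
\]
\[
\mathcal H_s=\sum_as_a(B_a^+-B_a^-)-3q\,\Phi .
\]
Write each variable as $(1+y)/2$ and drop the constant term. Then $\mathcal H_s$ satisfies the assumptions of Lemma~\ref{lem:sim}, and only its linear coefficients depend on $s$. Let $P_s$ be the resulting model. It has at most $q^C\le p$ nodes. Let $i$ be the distinguished node of $O_0$, and let $S$ consist of those of $O_1,\dots,O_k$.

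The nonnegative integer $\Phi$ vanishes on exactly $2R$ states. In each of them a single $B_a^\pm$ equals $1$, the variable $O_0$ records the sign, and $O_1,\dots,O_k$ record $\mathbf c_a$. This state has weight $e^{\pm s_a}$. All other states have total weight at most $2^qe^{R-3q}\le e^{-q}$.

So, up to total variation $C/q^2$, the index $a$ is uniform, and $X_S$ is $\mathbf c_a$ multiplied by independent signs with means at least $\mu_*/2$. Given $a$ and $X_S$, the spin $X_i$ has mean $\beta s_a$, where $\beta\ge\frac12\mu_*\tanh1$ does not depend on $s$. Let $Q$ be the law of $X_S$ in this description, which also does not depend on $s$.

Let $\hat a(x_S)$ be the index of a nearest word, and set $g_s=\beta s_{\hat a}$. By Hoeffding's inequality, $\Pr(\hat a\ne a)\le Re^{-\mu_*^2k/32}\le\frac1{32}$. Hence \eqref{eq:approx} holds with $\zeta=\beta/16+C/q^2$, and
\[
\|g_s-g_{s'}\|_{L^1(Q)}=2\beta\sum_{a:\,s_a\ne s'_a}Q(\hat a=a).
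\]

It remains to bound the divergence when one sign $s_a$ changes. By part 3 of Lemma~\ref{lem:sim}, this multiplies the weights by $e^\Delta$, where $\mu_*\Delta$ is, up to sign, the difference of the average spins in the groups of $B_a^+$ and $B_a^-$. In particular $\Delta$ is bounded. Except with probability $1/R+C/q^2$, both groups have sign $-1$ and part 2 of the lemma applies, so that $|\Delta|\le Cq^{-7}$. By \eqref{eq:kl}, the divergence is at most $C/R$.

For $n\le cR$, Fact~\ref{fact:test} and \eqref{eq:norm} now give a model with
\[
2\E\bar L_k\ge\frac\beta4-\frac\beta8-\frac C{q^2}\ge c .
\]
Therefore $\bar n_k\ge cR\ge c\,e^{ck}$ for all small $\epsilon$. \qed

\end{document}
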